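# Finite-State Policy for Budgeted Multi-Armed Bandits: The Memory Needed for Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

**SUMMARY** In the budgeted multi-armed bandit problem, each action yields a random reward and a random cost, and play ends when a budget $B$ is spent. Watanabe, Komiyama, Nakamura and Kudo proved that KL-UCB-SC is asymptotically optimal for Bernoulli rewards and costs. That policy stores at least $\log_2 B$ bits. We determine how much memory asymptotic optimality requires: it is attainable with $m(B)$ memory states if and only if $m(B)/\ln B\to\infty$. Thus $\log_2\ln B$ bits, plus any term tending to infinity, are necessary and sufficient. The result holds for all bounded distributions, with independent or arbitrarily dependent rewards and costs. In the independent case, our regret coefficient equals that proved for KL-UCB-SC on Bernoulli actions and is strictly smaller on all others. For every $m$, the same policy has worst-case regret $O(B/m+\sqrt B)$, which is the best possible order with $m$ states.

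**key words:** *budgeted multi-armed bandits, asymptotically optimal policy, finite memory, regret analysis*

## 1. Introduction

In a *multi-armed bandit problem*, a player repeatedly selects one of $K$ actions and sees the outcome of that action alone. Learning which action is best requires some choices of inferior ones, and the resulting loss is called *regret*. Lai and Robbins [1] identified the smallest coefficient of the logarithmic regret that a uniformly good policy can have. A policy attaining it is *asymptotically optimal*.

In *budgeted multi-armed bandits* [2], every choice also incurs a random cost, which is charged against a budget $B$. Bidding for advertisements and operating a battery-powered sensor are standard examples. Watanabe et al. [3] proposed KL-UCB-SC for this problem and proved its asymptotic optimality for Bernoulli rewards and costs. They left the reduction of its computational burden as future work.

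KL-UCB-SC remembers the round number, and a count and two sums for every action. Such records may seem indispensable. An optimal policy must use almost all the information in its observations of inferior actions, and compressing the records discards information.

We show that exponentially less memory is enough. The idea is to divide the required evidence, about $\ln B$ nats, into small portions. Each portion is collected by a short *trial*, after which everything except the verdict is erased. A trial becomes statistically efficient as its size grows, however slowly. The verdicts are combined in one up-and-down counter with $O(\ln B)$ positions. We call the resulting policy VOTE-SC.

### 1.1 Contributions

There are four results.

- VOTE-SC is asymptotically optimal with $m(B)$ states whenever $m(B)/\ln B\to\infty$ (Theorem 3). This strengthens the main result of [3] in its memory requirement, its coefficient and its class of distributions.
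- The threshold is exact. With $O(\ln B)$ states, for every $\epsilon>0$, every policy has regret at least $B^{1-\epsilon}$ on some fixed Bernoulli instance for arbitrarily large $B$ (Theorem 4).
- For fixed $K$ and mean costs bounded away from zero, the optimal worst-case regret with $m$ states is $\Theta(B/m+\sqrt B)$. VOTE-SC attains it for every $m$ (Theorem 5).
- A variant that does not know $B$ is also asymptotically optimal. It meets the same memory bound with probability $1-O(1/B)$ (Theorem 6).

## 2. Related Work

Logarithmic regret with stochastic costs was established by Ding et al. [2] and Xia et al. [4], and the optimal Bernoulli coefficient by Watanabe et al. [3]. Later, Cayci et al. [5] treated correlated and heavy-tailed outcomes, and Heyden et al. [6] introduced asymmetric confidence intervals. All these policies keep statistics for every action.

For classical bandits, Burnetas and Katehakis [7] extended the Lai–Robbins bound to general models. Honda and Takemura [8] attained it for bounded rewards using a dual formula for the divergence. Our Theorem 2 and Lemma 1 adapt those arguments to costs. Baudry et al. [9] reduce the time and storage of nonparametric optimal policies, but retain per-action counts. Jin et al. [10] obtain optimality by first estimating the apparently best action accurately and then testing the others against it, and our trial follows this pattern. The recent paper [11] characterizes attainability of the Burnetas–Katehakis bound through finite two-arm tests, which it combines into an optimal policy. We also combine finite tests, with the aim of minimizing memory.

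Finite-memory bandits go back to Robbins [12]. For two simple hypotheses, Hellman and Cover [13], [14] determined the best long-run performance of an $m$-state machine, using up-and-down counters. Our memory lower bound is a finite-horizon version of their likelihood-ratio bound. We prove it with the Markov chain tree theorem, which Leighton and Rivest [15] applied to finite-memory estimation.

The closest regret result we know is that of Liau et al. [16]. With a constant number of words, hence order $\ln T$ bits for horizon $T$, they obtain logarithmic regret with an additional factor logarithmic in the ratio of gaps. Subsequent work [17]–[19] measures memory by the number of stored arms. Our duels use the champion-and-challenger structure of that literature. We know of no earlier policy attaining the optimal coefficient with $o(\ln B)$ bits.

Our counter is updated by the majority-vote rule of Boyer and Moore [20]. The variant for unknown budgets also uses the probabilistic counting idea of Morris [21].

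## 3. Problem Settings

Let $K\ge2$ and $B\ge2$. At round $t$, the player chooses $I(t)\in[K]$ and observes a reward–cost pair $(X(t),C(t))\in[0,1]^2$. The pair is a fresh draw from an unknown distribution $\nu_{I(t)}$. We write $\mu(\nu)$ and $\tau(\nu)$ for the mean reward and cost under $\nu$. As in [3], we assume that $\mu_i=\mu(\nu_i)$ and $\tau_i=\tau(\nu_i)$ lie in $(0,1)$.

The player knows a model $\mathcal M$ containing every $\nu_i$. All results hold for each of two models:

- $\mathcal M_{\rm ind}$, the distributions on $[0,1]^2$ with independent coordinates;
- $\mathcal M_{\rm all}$, all distributions on $[0,1]^2$.

The analysis in [3] concerns $\mathcal M_{\rm ind}$, since the proof of its Lemma 1 factorizes an expectation over rewards and costs.

Put $\lambda_i=\mu_i/\tau_i$, $\lambda^*=\max_i\lambda_i$ and $\Delta_i=\lambda^*-\lambda_i$. Except in Lemma 2(i) and Theorem 5, the optimal action $i^*$ is assumed unique. Its means are denoted by $\mu^*,\tau^*$.

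Let $c_t=\sum_{s\le t}C(s)$ and $T(B)=\min\{t:c_t>B\}$. The player keeps the rewards obtained before round $T(B)$. Optional stopping gives

$$
T(B)>B,\qquad \mathbb E[T(B)]\le \frac{B+1}{\min_i\tau_i}. \tag{1}
$$

The second bound also holds for the conditional expected number of rounds remaining after any stopping time.

Let $N_i(t)$ count the choices of action $i$ in rounds $1,\dots,t$. We define the regret as

$$
\tilde R(B)=\sum_i\tau_i\Delta_i\,\mathbb E[N_i(T(B))].
$$

By optional stopping, the expected total reward is $\lambda^*\mathbb E[c_{T(B)}]-\tilde R(B)-\mathbb E[X(T(B))]$. Hence $\tilde R(B)$ differs by at most $1+\lambda^*$ from the loss relative to the best policy that knows the distributions and has unlimited memory.

**Definition 1** (Finite-state policy). *An $m$-state policy has a state $S_t\in[m]$, with $S_1$ fixed. It draws $I(t)$ from a distribution depending only on $S_t$. It then draws $S_{t+1}$ from a distribution depending only on $(S_t,I(t),X(t),C(t))$. These rules may depend on $B$, $K$ and $\mathcal M$, but not on $t$.*

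Everything carried between rounds is counted, including any record of time or expenditure. In the proofs, we let policies continue beyond $T(B)$ when convenient. Unless stated otherwise, constants in $O(\cdot)$ may depend on the instance.

## 4. Policy VOTE-SC

Evidence that an action has ratio below $\lambda\ge0$ is measured by the function

$$
f_{\lambda,w}(x,c)=
\begin{cases}
w_0+w_1(1-x+\lambda c) & (\mathcal M=\mathcal M_{\rm all}),\\
4\bigl(w_0+w_2(1-x)\bigr)\bigl(w_1+w_2\lambda c\bigr) & (\mathcal M=\mathcal M_{\rm ind}),
\end{cases}
$$

where $w$ is a probability vector with two or three entries, respectively. It satisfies

$$
\mathbb E_\nu[f_{\lambda,w}]\le1
\quad\text{if }\nu\in\mathcal M\text{ and }\mu(\nu)\ge\lambda\tau(\nu). \tag{2}
$$

For $\mathcal M_{\rm all}$ this follows by linearity. For $\mathcal M_{\rm ind}$, use independence and $4uv\le(u+v)^2$.

Fix an integer resolution $q\ge4$. Put $a=q^6$ and $\langle z\rangle=q^{-2}\lfloor q^2z\rfloor$. Let $\mathcal W_q$ be the set of probability vectors whose entries are positive multiples of $1/q$. It has at most $q^2$ elements. For $w\in\mathcal W_q$ and $\lambda\le q$, we have $q^{-2}\le f_{\lambda,w}\le q^2$. We call $\langle\ln f_{\lambda,w}(X,C)\rangle$ the *score* of an observation. Its absolute value is at most $2\ln q+1\le q$.

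A trial returns either an action or the verdict $0$, meaning "undecided."

**Algorithm 1: Trial$(q)$**

1. For each action in turn, choose it $q^3$ times and compute $y=\sum\langle X\rangle/(1+\sum\langle C\rangle)$. Its *mark* is the largest element of $\{0,1/q,\dots,q\}$ not exceeding $\max\{y-2/q,0\}$. Retain only the largest mark $\lambda$ so far and an action $j$ having that mark.
2. Choose $j$ another $q^9$ times. Return $0$ unless the average of $\langle X-\lambda C\rangle$ is at least $(1+\lambda)q^{-3/2}$.
3. For each $i\ne j$ in turn:
   - (a) For each $w\in\mathcal W_q$ in turn, choose $i$ for $q^3$ rounds and sum the scores. Retain only the largest sum so far and its $w$.
   - (b) Using that $w$, choose $i$ and sum fresh scores until the sum reaches $a$. Return $0$ if this has not happened after $q^7$ rounds.
4. Return $j$.

A trial lasts at most $Kq^9$ rounds. Step 2 stores $j$, the mark, a count and a sum, which take $K$, $O(q^2)$, $O(q^9)$ and $O(q^{12})$ values. The same counting gives $O(K^2q^{15})$ states for Step 1 and $O(K^2q^{21})$ for each part of Step 3. A trial therefore needs $O(K^2q^{23})$ states, with an absolute constant.

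When the trials remain undecided, the policy uses *duels*. A duel of height $h$ between actions $k$ and $j$ runs a walk starting at $0$. In each step, it chooses $k$, observes $(X,C)$, and stores random bits $\xi_1,\xi_2$ with means $X,C$. It then chooses $j$ and observes $(X',C')$. The walk moves up by one with probability $(1+\xi_1C'-\xi_2X')/2$, and down by one otherwise. Action $k$ wins at $h$, and action $j$ wins at $-h$.

Define the levels

$$
L_0=1+\lceil\ln B\rceil,\qquad
L_1=\dots=L_K=1+\left\lceil\frac{\ln B}{a-1}\right\rceil .
$$

**Algorithm 2: VOTE-SC**

1. *Vote.* Start with $(k,\ell)=(0,0)$. Until $\ell=L_k$, run Trial$(q)$ and use its verdict $v$ as follows.
   - If $\ell=0$, set $(k,\ell)\leftarrow(v,1)$.
   - Otherwise, increase $\ell$ by one if $v=k$, and decrease it by one if $v\ne k$.

   If the vote ends with $k\ne0$, go to Step 3.
2. *Duels.* Set $k\leftarrow1$. For $h=1,2,4,\dots,\bar h$, make one pass through $j=1,\dots,K$. Whenever $j\ne k$, replace $k$ by the winner of a duel of height $h$ between them.
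3. *Commitment.* Choose $k$ for the rest of the game.

The vote and commitment need at most $AK^3q^{23}\ln B$ states for an absolute constant $A$. The duels and commitment need at most $20K^2\bar h$ states. Given $m$, take the largest integer $q$ satisfying

$$
q^7\le\ln B,\qquad AK^3q^{23}\ln B\le m/2, \tag{3}
$$

and skip the vote if $q<\max\{4,K\}$. Let $\bar h$ be the largest power of two not exceeding $\min\{m/(40K^2),\sqrt B\}$. If $m<40K^2$, always choose action 1.

This defines an $m$-state policy for every $m$. Each round takes a constant number of arithmetic operations and at most one logarithm.

## 5. Analytical Results

For a suboptimal action $i$, define

$$
D_i=\inf\{\mathrm{KL}(\nu_i,\nu):\nu\in\mathcal M,\ \mu(\nu)\ge\lambda^*\tau(\nu)\}.
$$

The variable $X-\lambda^*C$ has range of length $1+\lambda^*$, so Pinsker's inequality gives $D_i\ge2(\tau_i\Delta_i)^2/(1+\lambda^*)^2>0$. The following lemma shows that $D_i$ is finite and that our scores can collect evidence at this rate.

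**Lemma 1.** $D_i=\max_w\mathbb E_{\nu_i}[\ln f_{\lambda^*,w}]$, *where $w$ ranges over all probability vectors.*

*Proof.* See Appendix B. □

Section 5.1 bounds the number of suboptimal choices from above, and Sect. 5.2 bounds it from below. Section 5.3 derives the regret bounds. The standard facts used in the proofs are stated in Appendix A.

### 5.1 Upper Bound on the Number of Choices of Suboptimal Actions

A trial is reliable on every instance, and it is efficient on each fixed instance as $q$ grows.

**Lemma 2.** *Trial$(q)$ has the following properties.*

*(i) For every instance and every $q\ge4$, an action that is not the unique optimal action is returned with probability at most $e^{-a}$.*

*(ii) On a fixed instance, as $q\to\infty$, the verdict is $i^*$ with probability $1-O(1/q)$. Each $i\ne i^*$ is chosen at most $(1+O(1/q))a/D_i$ times in expectation.*

*Proof.* See Appendix C. □

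**Theorem 1.** *Suppose $m(B)/\ln B\to\infty$, and put $\omega=\min\{m(B)/\ln B,\ln B\}$. Under VOTE-SC with $m(B)$ states, every $i\ne i^*$ satisfies*

$$
\mathbb E[N_i(T(B))]\le\bigl(1+O(\omega^{-1/23})\bigr)\frac{\ln B}{D_i}.
$$

*Proof.* By (3), $1/q=O(\omega^{-1/23})$. Successive trials are i.i.d. Let $p=1-O(1/q)$ be the probability of verdict $i^*$, and take $B$ large enough that $p\ge3/4$.

Let $Z=\ell$ when $k=i^*$, and $Z=-\ell$ otherwise. Verdict $i^*$ increases $Z$ by one, and any other verdict decreases it by at most one. Also, $Z\le L_1$ throughout the vote. By optional stopping, the expected number of trials is at most $L_1/(2p-1)$. Wald's identity and Lemma 2(ii) then bound the expected number of choices of $i$ during the vote by

$$
(1+O(1/q))\left(\frac{\ln B}{a-1}+2\right)\frac a{D_i}
=(1+O(1/q))\frac{\ln B}{D_i},
$$

where we used $a\le(\ln B)/q$.

Next, divide the vote into *excursions*. Each starts at $\ell=0$ and ends when $\ell$ returns to $0$ or reaches $L_k$. If the first verdict of an excursion is a suboptimal action $k$, Lemma 2(i) and Fact 3 give

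$$
\Pr\{\text{the excursion reaches }L_k\mid k\}
\le(e^a-1)^{-(L_k-1)}\le 1/B. \tag{4}
$$

If its first verdict is $0$, the corresponding probability is at most $3^{-(L_0-1)}\le1/B$.

By Fact 3, each excursion elects $i^*$ with probability at least $2p-1\ge1/2$. There are thus at most two excursions in expectation, and the vote fails to elect $i^*$ with probability at most $2/B$. By (1), this event contributes $O(1)$ further choices in expectation. □

The proof uses no property of the duels. Replacing them by a fixed action gives a deterministic policy for which Theorem 1 still holds.

### 5.2 Lower Bounds on the Number of Choices of Suboptimal Actions

The first lower bound applies regardless of memory.

**Definition 2** (Strong consistency). *A family of policies indexed by $B$ is strongly consistent if $\tilde R(B)=o(B^s)$ for every $s>0$ and every instance in the model.*

**Theorem 2.** *Every strongly consistent family satisfies, for each $i\ne i^*$,*

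$$
\mathbb E[N_i(T(B))]\ge(1-o(1))\frac{\ln B}{D_i}.
$$

*Proof.* See Appendix D. □

For the second bound, let $0<\delta\le1/4$. Define two instances, labeled $+$ and $-$, with independent Bernoulli rewards and costs. All mean costs are $1/2$. The mean reward is $1/2\pm\delta$ for action 1, $1/2$ for action 2, and $1/4$ for any other action. Put

$$
M_n=\mathbb E^+[n-N_1(n)]+\mathbb E^-[N_1(n)].
$$

Every choice counted here causes regret at least $\delta$. Hence (1) gives

$$
\tilde R^+(B)+\tilde R^-(B)\ge\delta M_{\lfloor B\rfloor}. \tag{5}
$$

**Lemma 3.** *Every policy satisfies $M_n\ge n(1-\delta\sqrt{5n})$. Every $m$-state policy also satisfies*

$$
M_n\ge\frac{n\,e^{-10m\delta}}{20m\delta+3}.
$$

*Proof.* See Appendix E. □

### 5.3 Regret Bounds

**Theorem 3.** *If $m(B)/\ln B\to\infty$, then VOTE-SC with $m(B)$ states satisfies*

$$
\tilde R(B)=\sum_{i:\Delta_i>0}\frac{\tau_i\Delta_i}{D_i}\ln B+o(\ln B) \tag{6}
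$$

*on every instance. No strongly consistent family has a smaller leading coefficient on any instance, even with unlimited memory.*

*Proof.* Multiply the bound of Theorem 1 by $\tau_i\Delta_i$ and sum over $i$. This proves the upper bound, and hence strong consistency. Theorem 2 gives the lower bound. □

**Theorem 4.** *Suppose $\liminf_{B\to\infty}m(B)/\ln B<\infty$. For every family of $m(B)$-state policies and every $\epsilon>0$, there is a fixed instance with independent Bernoulli rewards and costs on which $\tilde R(B)\ge B^{1-\epsilon}$ for arbitrarily large $B$.*

*Proof.* Choose $c$ such that $m(B)\le c\ln B$ along an unbounded sequence, and fix $\delta\le\min\{1/4,\epsilon/(20c)\}$. Along that sequence, (5) and Lemma 3 give

$$
\tilde R^+(B)+\tilde R^-(B)=\Omega\bigl(B^{1-\epsilon/2}/\ln B\bigr).
$$

One of the two instances therefore has the stated property. □

Together, these theorems give the exact memory threshold.

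**Corollary 1.** *In either model, an asymptotically optimal family of $m(B)$-state policies exists if and only if $m(B)/\ln B\to\infty$. The same condition characterizes the existence of a strongly consistent family.*

Thus any memory bound that permits subpolynomial regret on all instances also permits the optimal coefficient. Worst-case regret depends on memory more gradually.

**Theorem 5.** *Fix $K$ and $\tau_0\in(0,1/2]$. Consider all instances in $\mathcal M$ with $\min_i\tau_i\ge\tau_0$, allowing several optimal actions. For all $m\ge1$ and $B\ge2$, VOTE-SC satisfies*

$$
\sup_{\text{instances}}\tilde R(B)\le A_{K,\tau_0}\left(\frac Bm+\sqrt B\right),
$$

*where $A_{K,\tau_0}$ depends only on $K$ and $\tau_0$. For every $m$-state policy, this supremum is at least $c(B/m+\sqrt B)$, where $c>0$ is absolute.*

*Proof.* For the lower bound, apply (5) and Lemma 3 twice, with $\delta=1/(4m)$ and with $\delta=1/(5\sqrt{\lfloor B\rfloor})$. The upper bound is proved in Appendix F. □

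Finally, knowledge of the budget can be removed if the memory is allowed to grow during play.

**Theorem 6.** *Suppose $m(B)/\ln B\to\infty$. There is a single policy with countably many states, whose rules depend on neither $B$ nor $t$, that satisfies (6) on every instance. For all large $B$, there is an instance-independent set of at most $m(B)$ states in which it remains until round $T(B)$ with probability $1-O(1/B)$.*

*Proof.* See Appendix G. □

The memory condition is necessary here too. Merging all states outside that set into one absorbing state adds $O(1)$ regret, after which Theorem 4 applies.

### 5.4 Comparison with Other Policies

Theorem 4 of [3] bounds the regret of KL-UCB-SC by the right-hand side of (6), with $D_i$ replaced by

$$
D_i^{\rm Ber}=\min_{s>0}\{d_{\rm KL}(\mu_i,s\mu^*)+d_{\rm KL}(\tau_i,s\tau^*)\}.
$$

Here $d_{\rm KL}$ is the Bernoulli divergence.

**Lemma 4.** *In $\mathcal M_{\rm ind}$, we have $D_i\ge D_i^{\rm Ber}$. Equality holds exactly when both marginals of $\nu_i$ are Bernoulli.*

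*Proof.* Suppose first that both marginals are Bernoulli. Rounding each coordinate to a bit, independently and without bias, preserves means and leaves $\nu_i$ unchanged. It cannot increase divergence, so the infimum defining $D_i$ may be restricted to Bernoulli products. By convexity it is attained on the line $\mu=\lambda^*\tau$. Thus $D_i=D_i^{\rm Ber}$.

For general $\nu_i$, take the maximizer $w$ in Lemma 1 for the Bernoulli product with the same means. It has $w_2>0$, since otherwise $f_{\lambda^*,w}\le1$. Hence $\ln f_{\lambda^*,w}$ is a strictly concave function of $x$ plus a strictly concave function of $c$. Its expectation under $\nu_i$ exceeds $D_i^{\rm Ber}$ if either marginal has mass in $(0,1)$. Lemma 1 completes the proof. □

**Remark 1.** Theorem 3 therefore matches or improves the coefficient in [3] throughout $\mathcal M_{\rm ind}$, and it gives the optimal coefficient for dependent outcomes as well. It does so with $\log_2\ln B+g(B)$ bits for any $g(B)\to\infty$. KL-UCB-SC needs $\log_2B$ bits for its round counter alone, and the constant-word policy of [16] also uses order $\ln B$ bits.

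**Remark 2.** By Theorem 5, worst-case regret $O(\sqrt B)$ requires $\frac12\log_2B-O(1)$ bits, and this many suffice. Minimax optimality thus needs exponentially more bits than asymptotic optimality.

## 6. Conclusion and Future Work

Asymptotically optimal play in budgeted bandits is possible exactly when the number of memory states grows faster than $\ln B$. VOTE-SC reaches this threshold for general bounded outcomes and has the optimal worst-case order at every memory size.

The results are theoretical, and no experiments are reported. We have not optimized the powers of $q$, and under (3) the vote is used only for extremely large budgets. A practical policy with similar memory remains to be designed. Two further questions are the optimal dependence on $K$ and the memory threshold when a clock is supplied for free, as in [22].

## References

[1] T.L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," Adv. Appl. Math., vol.6, pp.4–22, 1985.

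[2] W. Ding, T. Qin, X.D. Zhang, and T.Y. Liu, "Multi-armed bandit with budget constraint and variable costs," Proc. AAAI, 2013.

[3] R. Watanabe, J. Komiyama, A. Nakamura, and M. Kudo, "KL-UCB-based policy for budgeted multi-armed bandits with stochastic action costs," IEICE Trans. Fundamentals, vol.E100-A, no.11, pp.2470–2486, 2017.

[4] Y. Xia, H. Li, T. Qin, N. Yu, and T.Y. Liu, "Thompson sampling for budgeted multi-armed bandits," Proc. IJCAI, 2015.

[5] S. Cayci, A. Eryilmaz, and R. Srikant, "Budget-constrained bandits over general cost and reward distributions," arXiv:2003.00365, 2020.

[6] M. Heyden, V. Arzamasov, E. Fouché, and K. Böhm, "Budgeted multi-armed bandits with asymmetric confidence intervals," arXiv:2306.07071, 2023.

[7] A.N. Burnetas and M.N. Katehakis, "Optimal adaptive policies for sequential allocation problems," Adv. Appl. Math., vol.17, pp.122–142, 1996.

[8] J. Honda and A. Takemura, "An asymptotically optimal bandit algorithm for bounded support models," Proc. COLT, 2010.

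[9] D. Baudry, F. Pesquerel, R. Degenne, and O.-A. Maillard, "Fast asymptotically optimal algorithms for non-parametric stochastic bandits," Proc. NeurIPS, 2023.

[10] T. Jin, P. Xu, X. Xiao, and Q. Gu, "Double explore-then-commit: Asymptotic optimality and beyond," Proc. COLT, 2021.

[11] "Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values," arXiv:2612.15875, 2026.

[12] H. Robbins, "A sequential decision problem with a finite memory," Proc. Natl. Acad. Sci. USA, vol.42, pp.920–923, 1956.

[13] M.E. Hellman and T.M. Cover, "Learning with finite memory," Ann. Math. Statist., vol.41, pp.765–782, 1970.

[14] T.M. Cover and M.E. Hellman, "The two-armed-bandit problem with time-invariant finite memory," IEEE Trans. Inf. Theory, vol.16, pp.185–195, 1970.

[15] F.T. Leighton and R.L. Rivest, "Estimating a probability using finite memory," IEEE Trans. Inf. Theory, vol.32, pp.733–742, 1986.

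[16] D. Liau, E. Price, Z. Song, and G. Yang, "Stochastic multi-armed bandits in constant space," Proc. AISTATS, 2018.

[17] A.R. Chaudhuri and S. Kalyanakrishnan, "Regret minimisation in multi-armed bandits using bounded arm memory," Proc. AAAI, 2020.

[18] S. Assadi and C. Wang, "Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits," Proc. STOC, 2020.

[19] A. Agarwal, S. Khanna, and P. Patil, "A sharp memory-regret trade-off for multi-pass streaming bandits," Proc. COLT, 2022.

[20] R.S. Boyer and J S. Moore, "MJRTY: A fast majority vote algorithm," in Automated Reasoning: Essays in Honor of Woody Bledsoe, Kluwer, 1991.

[21] R. Morris, "Counting large numbers of events in small registers," Commun. ACM, vol.21, pp.840–842, 1978.

[22] T.M. Cover, "A note on the two-armed bandit problem with finite memory," Inf. Control, vol.12, pp.371–377, 1968.

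[23] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," Math. Oper. Res., vol.44, pp.377–399, 2019.

[24] V. Anantharam and P. Tsoucas, "A proof of the Markov chain tree theorem," Statist. Probab. Lett., vol.8, pp.189–192, 1989.

## Appendix A: Standard Facts

**Fact 1** (Hoeffding's inequality). *The average of $n$ i.i.d. variables in an interval of length $l$ exceeds its mean by $u$ or more with probability at most $e^{-2nu^2/l^2}$. The same bound holds for the lower tail.*

**Fact 2** (Ville's inequality). *A nonnegative supermartingale starting at $1$ ever reaches $e^a$ with probability at most $e^{-a}$.*

**Fact 3** (Gambler's ruin). *Consider a walk with i.i.d. steps $\pm1$ and upward probability $p$, started at an integer $x\in(0,L)$. With $r=(1-p)/p$, it reaches $L$ before $0$ with probability*

$$
\frac{1+r+\dots+r^{x-1}}{1+r+\dots+r^{L-1}},
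$$

*interpreted as $0$ when $p=0$. Its expected exit time is at most $L^2$.*

For the last assertion, let $Y_t$ be the walk. Until exit, $Y_t^2-t$ is a submartingale if $p\ge1/2$, and $(L-Y_t)^2-t$ is one if $p\le1/2$.

**Fact 4** (Change of measure [23]). *Suppose two instances differ only in action $i$, whose distributions are $\nu_i$ and $\nu_i'$. The laws $P,P'$ of the first $n$ rounds satisfy $\mathrm{KL}(P,P')=\mathbb E[N_i(n)]\,\mathrm{KL}(\nu_i,\nu_i')$. For every event $E$,*

$$
\mathrm{KL}(P,P')\ge P(E)\ln\frac1{P'(E)}-\ln2.
$$

*By Pinsker's inequality, their total variation distance is at most $\sqrt{\mathrm{KL}(P,P')/2}$.*

**Fact 5** (Markov chain tree theorem [24]). *In a finite irreducible Markov chain, the stationary probability of a state $s$ is proportional to the total weight of the spanning trees directed toward $s$. The weight of a tree is the product of the transition probabilities on its edges.*

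## Appendix B: Proof of Lemma 1

Write $F(w)=\mathbb E_{\nu_i}[\ln f_{\lambda^*,w}]$. Let $\nu$ be feasible in the definition of $D_i$, with finite divergence. Jensen's inequality and (2) give

$$
F(w)-\mathrm{KL}(\nu_i,\nu)\le\ln\mathbb E_\nu[f_{\lambda^*,w}]\le0.
$$

Thus $F\le D_i$. By Fatou's lemma, $F$ is upper semicontinuous. It is bounded above and finite in the interior of the simplex, so it has a maximizer $w$ with finite value. We construct a feasible distribution with divergence at most $F(w)$.

Consider $\mathcal M_{\rm ind}$ first. Put

$$
U=2(w_0+w_2(1-X)),\qquad V=2(w_1+w_2\lambda^*C).
$$

Both are positive $\nu_i$-almost surely. Define $U',V'$ in the same way from any other probability vector $w'$. The derivative of $F$ at $w$ toward $w'$ is nonpositive. Monotone convergence of the difference quotients therefore gives

$$
\mathbb E[U'/U]+\mathbb E[V'/V]\le2.
$$

Taking the three vertices for $w'$ yields

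$$
\mathbb E\frac1U\le1,\qquad \mathbb E\frac1V\le1,\qquad
\mathbb E\frac{1-X}U+\lambda^*\mathbb E\frac CV\le1.
$$

Reweight the reward marginal by $1/U$ and put the missing mass at $1$. Reweight the cost marginal by $1/V$ and put the missing mass at $0$. Let $\nu$ be the product of these two distributions. The third inequality says that $1-\mu(\nu)+\lambda^*\tau(\nu)\le1$, so $\nu$ is feasible. Moreover,

$$
\mathrm{KL}(\nu_i,\nu)\le\mathbb E\ln U+\mathbb E\ln V=F(w).
$$

For $\mathcal M_{\rm all}$, write $f=f_{\lambda^*,w}$. The same differentiation gives $\mathbb E[1/f]\le1$ and $\mathbb E[(1-X+\lambda^*C)/f]\le1$. Reweight $\nu_i$ by $1/f$ and put the missing mass at $(1,0)$. The resulting distribution is feasible and has divergence at most $F(w)$. □

## Appendix C: Proof of Lemma 2

*Part (i).* Let $j$ be an action for which some $i\ne j$ has $\lambda_i\ge\lambda_j$. Condition on Step 1 selecting $j$ with mark $\lambda$.

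If $\lambda\ge\lambda_j$, then $X-\lambda C$ has nonpositive mean under $\nu_j$. Rounding only decreases it. By Fact 1, Step 2 is passed with probability at most $\exp(-2q^9q^{-3})\le e^{-a}$.

If $\lambda<\lambda_j$, then $\lambda<\lambda_i$. Condition also on the history before Step 3(b) for action $i$. By (2), the running product of $f_{\lambda,w}$ is a nonnegative supermartingale. The score sum is at most its logarithm. By Fact 2, this step is passed with probability at most $e^{-a}$.

*Part (ii).* Call a probability *negligible* if it is $O(q^{-s})$ for every $s>0$.

For any fixed $\epsilon>0$, Fact 1 shows that all unrounded averages in Step 1 are within $\epsilon/q$ of their means, except with probability at most $4Ke^{-2\epsilon^2q}$. Rounding and the added $1$ in the denominator cause errors of order $q^{-2}$. Taking $\epsilon$ small enough gives $|y-\lambda_i|\le1/q$ for every action $i$ and all large $q$. Hence, except with negligible probability,

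$$
j=i^*,\qquad \lambda^*-4/q\le\lambda\le\lambda^*-1/q. \tag{A·1}
$$

Condition on (A·1). In Step 2, the mean of $X-\lambda C$ is at least $\tau^*/q$. The threshold and the rounding error are $O(q^{-3/2})$. By Fact 1, this step fails with negligible probability.

Fix $i\ne i^*$, and let $w^*$ attain the maximum in Lemma 1. The positive integers $\lfloor(q-3)w_l^*\rfloor+1$ sum to at most $q$. Increase one of them until their sum is $q$, and divide by $q$. This gives $w\in\mathcal W_q$ with $w\ge(1-3/q)w^*$ coordinatewise. Together with (A·1), it implies the pointwise bound

$$
f_{\lambda,w}\ge(1-O(1/q))f_{\lambda^*,w^*}.
$$

The mean score of this $w$ is therefore at least $D_i-O(1/q)$.

In Step 3(a), all average scores are within $1/q$ of their means, except with probability at most

$$
2q^2\exp\left(-\frac{2q}{(4\ln q+2)^2}\right),
$$

which is negligible. Outside this event, the selected $w$ has mean score $G\ge D_i-O(1/q)$.

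Given such a $w$, the final sum in Step 3(b) is at most $a+q$. By Wald's identity, the expected length of that step is at most $(a+q)/G$. Failure requires an average of $q^7$ scores to be below $1/q$, which has negligible probability by Fact 1.

The verdict is thus $i^*$ except with negligible probability. Since a trial lasts at most $Kq^9$ rounds, the exceptional events contribute $o(1)$ choices in expectation. The expected number of choices of $i$ is at most

$$
q^3+q^5+\frac{a+q}{D_i-O(1/q)}+o(1)=(1+O(1/q))\frac a{D_i}. \qquad\square
$$

## Appendix D: Proof of Theorem 2

Fix $\epsilon\in(0,1)$ and a feasible $\nu$ with $\mathrm{KL}(\nu_i,\nu)\le D_i+\epsilon$. Since $\nu_i\ll\nu$, both means of $\nu$ lie in $(0,1)$.

Obtain $\nu_i'$ from $\nu$ by independently replacing the reward by $1$ with probability $\epsilon$. Then $\nu_i'\in\mathcal M$, its means lie in $(0,1)$, and its ratio exceeds $\lambda^*$. Because $\nu_i'\ge(1-\epsilon)\nu$,

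$$
\mathrm{KL}(\nu_i,\nu_i')\le D_i+\epsilon-\ln(1-\epsilon).
$$

Replacing $\nu_i$ by $\nu_i'$ makes $i$ the unique optimal action. Let $n=\lfloor B\rfloor$ and $E=\{N_i(n)\le n/2\}$. Strong consistency and Markov's inequality give $P(E)\to1$ and $P'(E)=o(B^{s-1})$ for every $s\in(0,1)$. By Fact 4,

$$
\liminf_{B\to\infty}\frac{\mathbb E[N_i(n)]}{\ln B}
\ge\frac{1-s}{D_i+\epsilon-\ln(1-\epsilon)}.
$$

Use $n<T(B)$, and let $s$ and $\epsilon$ tend to zero. □

## Appendix E: Proof of Lemma 3

Put $\gamma=(1+2\delta)/(1-2\delta)$. For $\delta\le1/4$, we have $\ln\gamma\le5\delta$. The divergence between the two distributions of action 1 is $2\delta\ln\gamma\le10\delta^2$. By Fact 4, the two expectations of $N_1(n)/n$ differ by at most $\delta\sqrt{5n}$. This proves the first bound.

Under an $m$-state policy, $S_t$ is a homogeneous Markov chain. Every observation has likelihood ratio in $[1/\gamma,\gamma]$ between the two instances. Corresponding transition probabilities are therefore within a factor $\gamma$ of each other.

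Let $\theta\in(0,1)$. Modify both chains by returning to the initial state with probability $\theta$ at each step. The modified chains are irreducible on their common set of reachable states, and their transition probabilities are still within a factor $\gamma$. In terms of the original chains, their stationary distributions are

$$
\pi^\pm(s)=\theta\sum_{t\ge1}(1-\theta)^{t-1}\Pr{}^\pm\{S_t=s\}.
$$

A spanning tree has at most $m-1$ edges. Applying Fact 5 to both the numerator and the normalizing sum gives

$$
\pi^-(s)\ge\gamma^{-2(m-1)}\pi^+(s)\ge\kappa\,\pi^+(s),
\qquad \kappa=e^{-10m\delta}.
$$

Let $\varphi^\pm$ be the probability of choosing action 1 from a state drawn from $\pi^\pm$. Then $\varphi^-\ge\kappa\varphi^+$. Splitting the discounted sums after round $n$ yields

$$
\kappa\le(1-\varphi^+)+\varphi^-\le\theta M_n+2(1-\theta)^n.
$$

Choose $\theta$ so that $(1-\theta)^n=\kappa/4$. Then $\theta\le(10m\delta+\ln4)/n$ and $M_n\ge\kappa/(2\theta)$, which proves the second bound. □

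## Appendix F: Proof of the Upper Bound in Theorem 5

Constants in this appendix depend only on $K$ and $\tau_0$. Every gap is at most $1/\tau_0$, so (1) bounds the regret of any policy by $O(B)$. This settles the case $m<40K^2$.

*The vote.* Suppose the vote is used. Since $q\ge\max\{4,K\}$, we have $Ke^{-a}\le0.1$. By Lemma 2(i), either verdict $0$ or the unique optimal action has probability at least $0.45$. By Fact 3, each excursion ends the vote with probability at least

$$
\frac{0.45}{L_0(11/9)^{L_0}}.
$$

Since $\ln(11/9)<0.21$, the expected number of excursions is $O(B^{0.21}\ln B)$. Each contains at most $1+L_0^2$ trials in expectation, and each trial lasts at most $K(\ln B)^{9/7}$ rounds. The vote therefore causes $O(\sqrt B)$ regret.

Bound (4) uses only Lemma 2(i), so it holds on every instance. The vote consequently elects a suboptimal action with probability $O(B^{-0.79}\ln B)$. By (1), this also contributes $O(\sqrt B)$ regret.

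*The duels.* Condition on reaching the duels. Consider a duel of height $h$ between $k$ and $j$, and put $g=|\lambda_k-\lambda_j|$. Its steps are i.i.d. with mean

$$
\eta=\mu_k\tau_j-\tau_k\mu_j=\tau_k\tau_j(\lambda_k-\lambda_j),
\qquad |\eta|\ge\tau_0^2g.
$$

This uses independence only between different rounds. By Fact 3, the worse action wins with probability at most $e^{-2|\eta|h}$. Hence

$$
\mathbb E[\Delta_{\rm winner}]
\le\min\{\Delta_k,\Delta_j\}+ge^{-2\tau_0^2gh}
\le\min\{\Delta_k,\Delta_j\}+\frac1{\tau_0^2h}. \tag{A·2}
$$

Let $\sigma$ be the number of steps. Fact 3 gives $\mathbb E\sigma\le4h^2$, and Wald's identity gives $|\eta|\,\mathbb E\sigma\le h$. The regret of the duel is at most

$$
(2\Delta_k+g)\,\mathbb E\sigma\le8h^2\Delta_k+h/\tau_0^2. \tag{A·3}
$$

An optimal action takes part in every pass. By (A·2), the retained action has expected gap at most $K/(\tau_0^2h)$ after the pass of height $h$. Using this bound for the preceding pass, and (A·2) again, its expected gap is at most $3K/(\tau_0^2h)$ before each duel of height $h$. For $h=1$, that bound is immediate.

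By (A·3), the pass of height $h$ causes $O(h)$ regret. All passes together cause $O(\bar h)$ regret. The final action has expected gap $O(1/\bar h)$, so (1) bounds the regret of the commitment by $O(B/\bar h)$. The choice of $\bar h$ gives $\bar h+B/\bar h=O(B/m+\sqrt B)$. □

## Appendix G: Proof of Theorem 6

*The policy.* Fix numbers $\theta_q\in(0,1]$, to be specified below, and put $b(q)=q^6-2$. Besides the state of the current trial, the policy stores $(q,k,W)$, initially $(4,1,0)$. It repeats the following cycle, with $b=b(q)$.

1. Run Trial$(q)$ and obtain verdict $v$.
   - If $v=k$, set $W\leftarrow W+b$.
   - If $v\notin\{0,k\}$ and $W<b$, set $(k,W)\leftarrow(v,b-W)$.
   - In all other cases, set $W\leftarrow\max\{W-b,0\}$.
2. Choose $k$ repeatedly, ending this step after each round with probability $e^{-W}$.
3. Increase $q$ by one with probability $\theta_q$.

Let $J$ be the number of cycles started by round $T(B)$. The event $\{J\ge n\}$ is determined before cycle $n$. Let $b_n$ be the value of $b$ in that cycle, and let $(k_n,W_n)$ be the values after its first step, with $(k_0,W_0)=(1,0)$. Put $\bar W=\max_{0\le n<J}W_n$.

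If $\bar W\ge u>0$, then Step 2 has ended during the game at a round where its ending probability was at most $e^{-u}$. Summing over rounds and using (1) gives

$$
\Pr\{\bar W\ge u\}\le e^{-u}\,\mathbb E[T(B)],
\qquad \mathbb E\bar W\le\ln B+O(1). \tag{A·4}
$$

*Choices made in trials.* Fix $\epsilon\in(0,1/4)$. By Lemma 2(ii), there is $q_0$ such that the following hold for all $q\ge q_0$:

- the verdict is $i^*$ with probability at least $1-\epsilon$;
- each $i\ne i^*$ is chosen at most $(1+\epsilon)b(q)/D_i$ times in expectation;
- $b(q+1)\le(1+\epsilon)b(q)$.

The expected number of cycles with $q<q_0$ is at most $\sum_{4\le q<q_0}1/\theta_q=O(1)$.

Let $Z_n=W_n$ if $k_n=i^*$, and $Z_n=-W_n$ otherwise. Verdict $i^*$ increases this quantity by $b_n$, and any other verdict decreases it by at most $b_n$. For a positive integer $M$, put $J_M=\min\{J,M\}$ and $\Sigma_M=\sum_{n\le J_M}b_n$. Optional stopping gives

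$$
(1-2\epsilon)\,\mathbb E\Sigma_M\le\mathbb E Z_{J_M}+O(1).
$$

Moreover, $Z_{J_M}\le\bar W+b_{J_M}$ and $b_{J_M}\le b(q_0)+\epsilon\Sigma_M$. Using (A·4) and letting $M\to\infty$, we obtain

$$
(1-3\epsilon)\,\mathbb E\sum_{n\le J}b_n\le\ln B+O(1). \tag{A·5}
$$

Since $\epsilon$ is arbitrary, the trials choose $i$ at most $(1+o(1))\ln B/D_i$ times in expectation. Bound (A·5) also gives $\mathbb EJ\le4\ln B/b(q_0)+O(1)$. As $q_0$ can be arbitrarily large, $\mathbb EJ=o(\ln B)$.

*Choices made between trials.* The conditional expected number of suboptimal choices in Step 2 of cycle $n$ is at most

$$
\Psi_n=e^{W_n}\,\mathbb I\{k_n\ne i^*\}.
$$

By Lemma 2(i), each suboptimal verdict has probability at most $e^{-b_n-2}$. Given the history before the cycle, the three update cases therefore contribute at most $e^{-2}\Psi_{n-1}$, $K$ and $e^{-b_n}\Psi_{n-1}+1$ to the expectation of $\Psi_n$. Thus

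$$
\mathbb E[\Psi_n\mid\text{history}]\le\tfrac12\Psi_{n-1}+K+1.
$$

Sum up to $J_M$, rearrange, and let $M\to\infty$. This gives

$$
\mathbb E\sum_{n\le J}\Psi_n\le1+2(K+1)\,\mathbb EJ=o(\ln B).
$$

The upper bound in (6) follows, and Theorem 2 gives equality.

*Memory.* The number of states with $q\le Q$ and $W\le3\ln B$ is $O(K^3Q^{24}\ln B)$. Choose integers $Q(B)\to\infty$ so slowly that, for all large $B$, this number is at most $m(B)$ and $Q(B)^6\le\ln B$. Define

$$
\theta_q=\inf\bigl(\{1\}\cup\{x^{-2}:x\ge2,\ Q(x)\le q\}\bigr).
$$

These numbers do not depend on the actual budget, and they are positive because $Q(x)\to\infty$.

The probability that $q$ exceeds $Q(B)$ during the game is at most $\theta_{Q(B)}\mathbb E[T(B)]=O(1/B)$. If this does not happen, $W>3\ln B$ requires $\bar W\ge2\ln B$. By (A·4), that event also has probability $O(1/B)$. □
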